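# HALVING A RELIABILITY, SPLITTING A SUM: A SHORT PROOF OF VALUE IDENTIFIABILITY IN ROBOT FLEETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two robot fleets may move alike under every tested action and still assign different values to a new plan. Anonymous (2027) characterized when this can happen. The immediate value of a plan, or the difference of two such values, is a linear combination of reliability products. It is identifiable exactly when each product with a nonzero coefficient passes a row-space test. We give a simpler proof of the full theorem. Indistinguishable fleets stay indistinguishable when the same robot's reliability is halved in both. A subtraction then separates the terms that contain this robot from those that do not, and repetition isolates any single term. The proof needs no likelihood formula, no calculus, and no independence theorem for exponentials or monomials.

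## 1 INTRODUCTION

Imagine comparing two plans whose values differ by a signed sum of products of robot reliabilities. Some of these products cannot be recovered from observed motion. Could their uncertainties always offset one another, leaving the sum known? For a particular pair of indistinguishable fleets, they can cancel exactly. Theorem 1 of Anonymous (2027) says that, once like terms are collected, they cannot cancel for every such pair.

Excluding this cancellation is the main work in the theorem. The original proof passes to logarithmic coordinates, differentiates along directions that the feedback cannot see, and invokes the linear independence of distinct exponentials on an open set. We replace those steps with one observation: *knowing $g+h$ and $g+h/2$ is the same as knowing $g$ and $h$.*

The argument has three parts. **Feedback:** motion is a function of independent bits, each corresponding to a row of the exposure matrix. **One product:** the usual row-space test decides whether it is identifiable. **A sum:** halving reduces the question to its individual products. The first two parts are familiar, and we prove them for completeness. The simplification lies mainly in the third.

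## 2 A FLEET AND THE VALUE OF ITS NEXT STEP

**Motion.** We use the model of Anonymous (2027). Robots $1,\dots,n$ occupy distinct grid cells. A *proposal*, or *plan*, gives each robot a target: a neighboring cell if it is a mover, and its own cell if it waits. It is legal if the targets are distinct and no two robots swap. The actuator of robot $i$ succeeds with probability $q_i\in(0,1)$, independently over robots and steps. Failed movers stay where they are. A move into the cell of a robot that stays is canceled, and this rule is repeated until nothing changes.

**Dependencies.** The movers of a legal proposal form disjoint cycles and *vacancy paths*, which are queues leading into an empty cell. The *dependency set* $D_i$ of a mover is its whole cycle, or else $i$ together with the robots ahead of it on its path. Then

$$
i\text{ moves}\quad\Longleftrightarrow\quad\text{every actuator in }D_i\text{ succeeds}. \tag{1}
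$$

Appendix A checks these facts from the motion rule.

**Value.** Write $q^D=\prod_{i\in D}q_i$, and let $\mathbf 1_D$ be the incidence vector of $D$. Fix a state $S$ in which no robot is already at its goal. For a legal plan $P$, let $b_D(P)$ be the number of movers that target their own goal and have dependency set $D$. By (1) and linearity of expectation, the expected number of goals reached in one step is

$$
r(S,P;q)=\sum_D b_D(P)\,q^D. \tag{2}
$$

## 3 READING A VALUE FROM MOTION

### 3.1 Each block contributes one bit

A *design* is a fixed family of legal proposals with their starting positions. Proposals are drawn repeatedly and independently of actuator outcomes, each with a positive probability that does not depend on $q$. The observer sees the proposals and the resulting positions.

Write $q\sim q'$ if these observations have the same distribution under $q$ and $q'$. Steps are independent given the proposals, so this means that every proposal in the design produces the same distribution of motion under both vectors. A function $f:(0,1)^n\to\mathbb R$ is *identifiable* if $q\sim q'$ implies $f(q)=f(q')$. Linear combinations of identifiable functions are clearly identifiable.

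The *blocks* of a proposal are its cycles and the singletons $\{i\}$ for robots on its vacancy paths. They partition the movers, and every $D_i$ is a union of them. The *exposure matrix* $H$ has a row $\mathbf 1_B^\top$ for each block $B$ occurring in the design.

**Lemma 1 (Block products).** *We have $q\sim q'$ if and only if $q^B=(q')^B$ for every block $B$ of the design.*

*Proof.* In a given proposal, assign each block a bit recording whether all its actuators succeed. These bits are independent, have means $q^B$, and determine the motion by (1). Equal block products therefore give equal distributions.

Conversely, the distribution determines each $q^{D_i}$, the probability that $i$ moves. This covers cycles and the front robot of each path. If $i$ is directly behind $j$ on a path, then $q_i=q^{D_i}/q^{D_j}$. □

### 3.2 An identifiable sum has identifiable terms

**Theorem 1 (Anonymous, 2027).** *Fix a design and a state $S$ as above, and let $P,R$ be legal plans at $S$. On $(0,1)^n$:*

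1. *The value $r(S,P;q)$ is identifiable if and only if $\mathbf 1_D\in\operatorname{row}(H)$ whenever $b_D(P)>0$.*
2. *The difference $r(S,P;q)-r(S,R;q)$ is identifiable if and only if $\mathbf 1_D\in\operatorname{row}(H)$ whenever $b_D(P)\ne b_D(R)$.*

**Why halving works.** An observer can make robot $i$ half as reliable after the fact. At each recorded step, toss a fair coin, and on tails erase every move that depended on $i$. Anything learnable about the real fleet is thus also learnable about the weakened one. The difference between their values is half the contribution of the terms containing $i$.

*Proof.* By (2), both quantities have the form $f(q)=\sum_D c_Dq^D$, with each set $D$ listed once. The coefficients are $c_D=b_D(P)$ in the first case and $c_D=b_D(P)-b_D(R)$ in the second. The theorem follows from two claims.

**One product: $q^D$ is identifiable if and only if $\mathbf 1_D\in\operatorname{row}(H)$.**

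If $\mathbf 1_D=\sum_B\lambda_B\mathbf 1_B$ is a combination of rows, then $q^D=\prod_B(q^B)^{\lambda_B}$ is identifiable by Lemma 1. Otherwise, choose $u$ orthogonal to all rows of $H$ but not to $\mathbf 1_D$, scaled so that all $|u_i|<1$. The vectors given by $q_i=1/2$ and $q_i'=2^{u_i}/2$ lie in $(0,1)^n$. They have equal products over every block and different products over $D$. By Lemma 1, $q^D$ is not identifiable.

**A sum: $f$ is identifiable if and only if every $q^D$ with $c_D\ne0$ is.**

The "if" direction holds by linearity. Conversely, let $f$ be identifiable, fix a robot $i$, and put

$$
\tilde f(q)=f(q_1,\dots,q_i/2,\dots,q_n).
$$

Halving coordinate $i$ in two vectors keeps them in $(0,1)^n$ and keeps equal block products equal. It therefore preserves $\sim$ by Lemma 1, so $\tilde f$ is identifiable. Write $f=g+h$, where $h$ collects the terms containing $q_i$. Then $\tilde f=g+h/2$, so both

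$$
g=2\tilde f-f\qquad\text{and}\qquad h=2f-2\tilde f \tag{3}
$$

are identifiable.

Given $D$ with $c_D\ne0$, perform this split successively for $i=1,\dots,n$, each time keeping $h$ if $i\in D$ and $g$ otherwise. The retained sum stays identifiable, and at the end it is $c_Dq^D$. Divide by $c_D$. □

## 4 HOW HALVING BREAKS A CANCELLATION

**A four-robot illustration.** On an empty $4\times2$ grid, place robots $1,2,3,4$ at $(1,0),(2,0),(2,1),(1,1)$, with goals $(0,0),(3,0),(3,1),(0,1)$. Let the design consist of one rotation around their square, so that it reveals only $q_1q_2q_3q_4$. Plan $P$ sends robot 1 to its goal, and plan $R$ sends robot 2 to its goal. All other robots wait. The value difference is $f=q_1-q_2$.

Table 1: **One halving exposes the ambiguity.** The two fleets in each pair have the same feedback distribution.

| Pair | Reliabilities | Cycle product | $f$ |
|---|---|---|---|
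| Original | $(1/2,\,1/2,\,1/4,\,1/4)$ | $1/64$ | $0$ |
| | $(1/4,\,1/4,\,1/2,\,1/2)$ | $1/64$ | $0$ |
| Robot 2 halved | $(1/2,\,1/4,\,1/4,\,1/4)$ | $1/128$ | $1/4$ |
| | $(1/4,\,1/8,\,1/2,\,1/2)$ | $1/128$ | $1/8$ |

The original fleets disagree on both terms of $f$ but agree on $f$ itself. After the halving, they remain indistinguishable and disagree on $f$.

**The same repair always succeeds.** Iterating (3) writes $c_Dq^D$ as a fixed linear combination of values of $f$, each taken with some set of coordinates halved. Suppose $q\sim q'$ disagree on a product with a nonzero coefficient. Then at least one of these halvings, applied to both vectors, gives an indistinguishable pair that disagrees on $f$.

## 5 RELATED WORK

**The original proof.** The model, the theorem, and the content of Lemma 1 are due to Anonymous (2027). Their proof, in Propositions 5, 6 and 8 of their Appendix O, is the only earlier one we know. We keep their path and cycle decomposition, their ratio of consecutive movement probabilities, and their use of a null vector of $H$. Table 2 lists what changes.

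Table 2: **Ingredients of the two proofs.**

| Task | Original proof | This proof |
|---|---|---|
| Show that row products determine the feedback | Compute the prefix-length distribution and multiply component likelihoods | Use one independent bit per block |
| Use identifiability of the sum | Differentiate along $\ker H$ in logarithmic coordinates | Halve one reliability |
| Separate the terms | Quote linear independence of exponentials on an open set | Subtract, as in (3) |

**Inference from products.** The row-space test for a single product is standard in network loss tomography; see Zhao et al. (2009). Anonymous (2027) also relates it to observability in linear partial monitoring (Kirschner et al., 2023).

**Separating terms by scaling.** Rescaling an argument and subtracting is the classical device behind the Dedekind–Artin theorem on independence of characters (Artin, 1944; Conrad, n.d.). We borrow that device. Because each reliability has exponent zero or one, it reduces to the two identities in (3). Applying them directly to identifiable functions removes the need for an independence statement.

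A related fact in invariant theory is that polynomials fixed by a group of diagonal scalings are spanned by fixed monomials (Sturmfels, 1993; see also Hubert & Labahn, 2012). Its usual proof compares coefficients, and it could be adapted to Theorem 1. That route restricts to a box whose rescaled image stays inside $(0,1)^n$, and then uses the identity theorem for polynomials. Halving maps the whole cube into itself, and our argument needs neither step.

## 6 CONCLUSION AND LIMITATIONS

Motion identifies a plan value or a value difference only by identifying each of its terms. The reason is that the observer can weaken any robot and subtract. Together with the row-space test for one product, this proves both statements of Theorem 1 under their original hypotheses.

The contribution is a simpler proof of a known criterion. The earlier proof was already short, and the gain is the removal of its likelihood computation and analytic steps. Like the original theorem, the result concerns numerical one-step values under independent, stationary failures. It does not address the sign of a difference alone, sample sizes, or long-run throughput.

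## AI USE STATEMENT

An AI system developed and wrote this note. The proofs are given in full and have not been machine-checked.

## REFERENCES

Anonymous. Knowing more, completing less: Reliability learning in lifelong robot fleets. Manuscript under double-blind review for ICLR, 2027.

Emil Artin. *Galois Theory*. Notre Dame Mathematical Lectures, no. 2, second edition, 1944.

Keith Conrad. Linear independence of characters. Expository notes, University of Connecticut, n.d. kconrad.math.uconn.edu/blurbs/galoistheory/linearchar.pdf.

Evelyne Hubert and George Labahn. Rational invariants of scalings from Hermite normal forms. In *Proceedings of the International Symposium on Symbolic and Algebraic Computation*, 2012.

Johannes Kirschner, Tor Lattimore, and Andreas Krause. Linear partial monitoring for sequential decision making: Algorithms, regret bounds and applications. *Journal of Machine Learning Research*, 24(346):1–45, 2023.

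Bernd Sturmfels. *Algorithms in Invariant Theory*. Springer, 1993.

Yao Zhao, Yan Chen, and David Bindel. Towards unbiased end-to-end network diagnosis. *IEEE/ACM Transactions on Networking*, 17(6), 2009.

## A PROOF OF THE MOTION FACTS

Fix a legal proposal, and draw an arrow $i\to j$ when mover $i$ targets the cell occupied by $j$. Each robot has at most one outgoing arrow. Because targets are distinct, each robot has at most one incoming arrow, and a waiting robot has none. The movers therefore split into directed cycles and directed paths. The front robot of a path has no outgoing arrow, so its target is empty.

In either kind of component, $D_i$ is the set of robots reachable from $i$, including $i$ itself. Cancellation starts at the failed movers and spreads backward along arrows. It reaches $i$ exactly when $D_i$ contains a failed mover. This proves (1). □
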